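# The Limits of Identifiability through Architecture Constraints in Explainable Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The explainable neural network (xNN) of Yang, Zhang and Sudjianto is an additive index model with orthogonal projection indexes. Orthogonality improves identifiability, but it fails when quadratic ridge functions have equal coefficients. We determine how far a different architecture constraint can improve on this. We take $p$ standard Gaussian features and impose no sparsity budget. We allow every *proper* constraint, meaning that admissible explanations have an admissible limit point whenever the fitted functions converge. Making all quadratic forms identifiable takes exactly $2p-2$ subnetworks. For $p\ge4$, making all xNN functions identifiable takes exactly $3p-2$ nonlinear subnetworks. With $k$ subnetworks, $p\le k\le 2p-3$, the largest attainable codimension of the set of unidentifiable quadratic forms is exactly $2(k-p+1)$. Thus, for $p\ge3$, orthogonality is optimal at width $p$, and each further subnetwork in this range removes exactly two dimensions of ambiguity. The same obstruction limits the worst-case agreement between independent runs of any index estimator, at every sample size.

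**Keywords**: Explainable neural network, additive index model, identifiability, continuous selection, Parseval frames.

## 1 Introduction

An intrinsically interpretable model is read through its components. This reading is reliable only if the fitted function determines the components, and if a small change in the function changes them only a little. Architecture constraints are a common way to obtain these properties, so it is useful to know what such constraints can achieve.

The additive index model (Friedman and Stuetzle, 1981) writes a function of $x\in\mathbb R^p$, up to an intercept, as
$$f(x)=h_1(w_1^Tx)+\dots+h_k(w_k^Tx).\tag{1}$$
Vaughan et al. (2018) represent each ridge function $h_j$ by a subnetwork. The identifiability conditions of Yuan (2011) for (1) allow only one quadratic ridge function. Yang, Zhang and Sudjianto (2019) require the indexes $w_j$ to be orthonormal. They show that the resulting xNN tolerates several quadratic ridge functions, provided that their coefficients are distinct.

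The remaining exception also affects the models near it. For small $t>0$, the functions
$$x_1^2+x_2^2+t(x_1^2-x_2^2)\qquad\text{and}\qquad x_1^2+x_2^2+2t\,x_1x_2$$
are both identifiable and almost equal, yet their indexes are $45^\circ$ apart. Since one constraint weakened Yuan's condition, one may hope that a better constraint removes it. We find the exact number of subnetworks needed for this, and the best that can be done on quadratic forms with fewer.

The closest earlier work that we know concerns continuous sums of squares. Kreisel observed that completing the square is discontinuous (see Delzell, 1982). Delzell (1987) showed that exactly $p$ continuously varying squares are needed for the *positive semidefinite* real quadratic forms in $p$ variables. In machine learning, Petersen, Raslan and Voigtlaender (2021) showed that close network functions need not have close weights. Dym, Lawrence and Siegel (2024) found topological obstructions to continuous canonicalization and avoided them with weighted frames, which are similar in spirit to the measures used below. These results do not determine the width needed for indefinite forms or for xNN functions, or the size of the exceptional set at smaller widths.

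Our lower bounds combine a Chern class computation with the classical link between Toeplitz matrices and measures on the circle. The smallest identifiable architectures are given by explicit formulas. For intermediate widths, we prove that each extra vector adds two degrees to a connectivity bound for spaces of unordered Parseval frames, and we then apply obstruction theory. This parallels the connectivity theorem of Kallel and Karoui (2011) for barycenter spaces, whose circle case goes back to Carathéodory. Here the measures must also satisfy a frame condition, and the frames must fit together where the rank of the quadratic form changes.

Section 2 formulates the problem and states the two main theorems. Section 3 gives the explicit architectures, Section 4 treats finite samples, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Identifiable Architectures

Let $p\ge2$ and $x\sim N(0,I_p)$. We drop intercepts and write $L^2$ for the centered square-integrable functions of $x$. Let $\mathbb P$ be the space of lines through the origin of $\mathbb R^p$, and let $P_E$ be the orthogonal projection onto a subspace $E$.

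### 2.1 Architecture Constraints

**a) Explanations.** An *explanation* is a finite formal sum $\xi=\sum_j g_j\delta_{\ell_j}$. The lines $\ell_j=\mathbb Rw_j$ are distinct, $|w_j|=1$, and $g_j(x)=h_j(w_j^Tx)$ is a nonzero element of $L^2$. This notation removes the trivial ambiguities of order, sign, scale and repeated indexes. The *width* of $\xi$ is the number of nonlinear $g_j$. Our lower bounds allow any number of linear components, and our constructions use at most one.

For a continuous function $\varphi$ on $\mathbb P$, put $\xi(\varphi)=\sum_j\varphi(\ell_j)g_j$. Thus $\xi$ explains the function $\xi(1)$. We write $\xi_n\to\xi$ if $\xi_n(\varphi)\to\xi(\varphi)$ in $L^2$ for every $\varphi$. This is weaker than convergence of the individual subnetworks, which may merge, split or vanish.

**b) Proper constraints.** A *constraint* for a class $\mathcal F\subset L^2$ is a set $\mathcal C$ of explanations of members of $\mathcal F$, containing at least one for each member. Its width is the largest width of its elements. Its *ambiguous set* $N(\mathcal C)$ consists of the functions with more than one explanation in $\mathcal C$. It is *identifiable* if $N(\mathcal C)$ is empty.

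We call $\mathcal C$ *proper* if every sequence $\xi_n\in\mathcal C$ with $\xi_n(1)\to f\in\mathcal F$ has a subsequence converging to an element of $\mathcal C$. Some such condition is needed, since otherwise arbitrary tie-breaking would count as identifiability.

Orthogonality is proper. To see this, complete the indexes of $\xi_n$ to an orthogonal matrix $W_n$ and pass to a subsequence on which $W_n$ converges. Writing $f_n=\xi_n(1)$, the functions $f_n(W_nz)=\sum_jh_{n,j}(z_j)$ converge in $L^2$. The summands lie in mutually orthogonal subspaces, so each of them converges.

For a proper constraint, a subsequence argument shows that the explanation depends continuously on $f\in\mathcal F\setminus N(\mathcal C)$. Conversely, the range of a continuous rule $f\mapsto\xi_f$ with $\xi_f(1)=f$ is a proper identifiable constraint. We define
$$\kappa(\mathcal F)=\text{the least width of a proper identifiable constraint for }\mathcal F .$$
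Equivalently, $\kappa(\mathcal F)$ is the least width at which $\mathcal F$ can be explained continuously.

**c) Function classes.** For a symmetric matrix $A$, let $f_A(x)=x^TAx-\operatorname{tr}A$. We identify $f_A$ with $A$. For $1\le r\le p$, define
$$\mathcal Q_r=\{f_A:\operatorname{rank}A\le r\},\qquad
\mathcal X_r=\Big\{b^Tx+\sum_{j=1}^rh_j(w_j^Tx)\in L^2:\ w_1,\dots,w_r\text{ orthonormal}\Big\}.$$
So $\mathcal X_r$ consists of the xNN functions with at most $r$ nonlinear subnetworks, and $\mathcal Q_r\subset\mathcal X_r$. A competing constraint must represent these functions, but its own indexes need not be orthogonal.

### 2.2 Limits of Identifiability

Our point of comparison is the following result.

**Lemma 1** (Theorem 1 of Yang, Zhang and Sudjianto, 2019). *Model (1) with orthonormal indexes is identifiable if (B1) at most one ridge function is linear, and (B2) the quadratic ridge functions have distinct leading coefficients.*

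On $\mathcal Q_p$, the ambiguous set of the orthogonality constraint consists of the matrices with a repeated nonzero eigenvalue. It has codimension two (von Neumann and Wigner, 1929). Our first theorem gives the cost of removing all ambiguity.

**Theorem 1.** *For $p\ge2$ and $1\le r\le p$, the least widths of proper identifiable constraints are as follows.*

| | $r=1$ | $r=2$ | $r=3$ | $4\le r\le p$ |
|---|---|---|---|---|
| $\kappa(\mathcal Q_r)$ | $1$ | $p$ | $p+1$ | $2p-2$ |
| $\kappa(\mathcal X_r)$ | $1$ | $p+2$ | $p+3$ | $2p+r-2$ |

*In particular, $\kappa(\mathcal Q_p)=2p-2$ for $p\ge2$, and $\kappa(\mathcal X_p)=3p-2$ for $p\ge4$.*

Once $r\ge2$, the cost is governed by the number of features. For example, functions with only four quadratic subnetworks already force the full width $2p-2$. The second theorem covers all widths between $p$ and this threshold.

**Theorem 2.** *Let $p\le k\le2p-3$. Every proper constraint $\mathcal C$ for $\mathcal Q_p$ of width at most $k$ satisfies*
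$$\dim N(\mathcal C)\ \ge\ \frac{p(p+1)}2-2(k-p+1),\tag{2}$$
*where $\dim$ denotes Hausdorff dimension. Equality is attained. Moreover, it is attained by a constraint whose explanations have the form $x^TAx=\sum_j\alpha_j(w_j^Tx)^2$ with $\sum_j|\alpha_j|$ equal to the nuclear norm of $A$.*

The case $k=p$ shows that, for $p\ge3$, no proper constraint of width $p$ leaves an ambiguous set of lower dimension than (B2) does. The nuclear norm is the smallest possible value of $\sum_j|\alpha_j|$. So the gain from additional subnetworks costs nothing in the $\ell_1$ penalty that the xNN places on its output scales.

### 2.3 Special Cases

1. For $p=2$, orthogonality is not optimal. Two subnetworks suffice to make every quadratic form identifiable.
2. The functions used for the lower bounds in Theorem 1 can be rescaled freely. Their ridge functions are combinations of $z^2-1$ and $\sin z$, so they satisfy $\mathbb E(h'')^2\le2\,\mathbb Eh^2$. These lower bounds therefore persist under any positive budget on the scales and any normalized roughness budget of at least $2$.
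3. Suppose that the class is restricted by a sparsity budget $\|w_j\|_1\le T_1$, and put $p'=\min(p,\lfloor T_1^2\rfloor)$. For $r\le p'$, the lower bounds in Theorem 1 hold with $p'$ in place of $p$, because their proof can be run in the span of $p'$ coordinates.

## 3 Explicit Architectures

This section proves the upper bounds in Theorem 1.

### 3.1 Quadratic Functions

We encode a quadratic explanation by the signed measure $\mu=\sum_j\alpha_j\delta_{\ell_j}$. It explains the matrix $\Phi(\mu)=\sum_j\alpha_jw_jw_j^T$, and convergence of such explanations is weak convergence of measures. For a vector $v$, write
$$[v]=|v|^2\delta_{\mathbb Rv},\qquad[0]=0.$$
Then $v\mapsto[v]$ is continuous and $\Phi[v]=vv^T$.

Let $A=A_+-A_-$ be the decomposition into positive and negative parts, and let $e_j$ be the coordinate vectors. The *square-root rule* is
$$\mu(A)=\sum_{j=1}^p[A_+^{1/2}e_j]-\sum_{j=1}^p[A_-^{1/2}e_j].\tag{3}$$
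It is continuous and explains $A$. Each sum has at most $p$ atoms, and it has only one when its matrix has rank one. Hence (3) has width at most $1$, $p$ and $p+1$ on $\mathcal Q_1$, $\mathcal Q_2$ and $\mathcal Q_3$, respectively.

For general $A$, write $x=(x_1,y)$ and $x^TAx=ax_1^2+2x_1b^Ty+y^TA'y$. With $u=b/|b|$,
$$x^TAx=(a-|b|)\,x_1^2+|b|\,(x_1+u^Ty)^2+y^T\big(A'-|b|uu^T\big)y.\tag{4}$$
The vector $|b|^{1/2}(1,u)$ and the matrix $|b|uu^T$ extend continuously by zero to $b=0$. So (4) continuously eliminates one variable at the cost of two atoms. Apply it $p-2$ times, and use (3) on the last two variables. The resulting rule has width at most $2(p-2)+2=2p-2$.

### 3.2 General Ridge Functions

Split $f\in\mathcal X_r$ by Hermite degree as $f=b^Tx+f_A+f_{\ge3}$. The three parts depend continuously on $f$. We have $A=\sum_{j\le r}\alpha_jw_jw_j^T$, and $f_{\ge3}$ is a sum of ridge functions with the same indexes $w_j$.

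The orthogonal explanation of $f_{\ge3}$ is unique. Indeed, the components of any such explanation have no terms of degree one or two. In each degree $d\ge3$, two such explanations give an identity $\sum_ja_jw_j^{\otimes d}=\sum_ib_iu_i^{\otimes d}$. Contracting $d-2$ times with $u_i$ yields
$$\sum_ja_j(w_j^Tu_i)^{d-2}w_jw_j^T=b_iu_iu_i^T.$$
If $b_i\ne0$, comparing ranks shows that $u_i=\pm w_j$ for some $j$ and that the two corresponding terms agree. The same holds with the roles reversed. Since orthogonality is proper, this unique explanation is continuous in $f$.

Add to it the component $b^Tx$ on the line $\mathbb Rb$ (omitted if $b=0$) and the explanation of $f_A$ from Section 3.1. The sum is a continuous rule of width at most $p+2$ for $r=2$, and at most $2p-2+r$ for $r\ge4$.

For $r=1$ and $r=3$, note that if $A_+$ or $A_-$ has rank one, then its atom in (3) is one of the lines $\mathbb Rw_j$. This gives the widths $1$ and $p+3$.

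## 4 Finite Samples

A randomized training algorithm need not define a continuous rule. Its output distribution, however, varies continuously with the true function, and this is enough for a similar obstruction. Topological arguments of this kind were used for the replicability of classifiers by Chase, Moran and Yehudayoff (2023).

For a plane $E\subset\mathbb R^p$, consider independent observations from the two-subnetwork model
$$y=|P_Ex|^2-2+\varepsilon,\tag{5}$$
where $\varepsilon\sim N(0,1)$ is independent of $x$. Let $\hat w$ be any unit vector computed from the sample, possibly with randomization. An example is the index with the largest importance ratio. Let $\hat w'$ come from an independent repetition with new data.

**Proposition 3.** *For every sample size and every estimator, there is a plane $E$ for which the following holds under (5), for all integers $1\le M\le p-1$. The probability that $\hat w$ and $\hat w'$ are both within $45^\circ$ of $E$, and that their projections to $E$ span lines at an angle of at most $\pi/(2M)$, is at most $\pi^2/M$.*

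Thus, in high dimension, no tie-breaking convention selects a relevant index reproducibly for all the models (5).

## 5 Conclusion

Condition (B2) reflects an obstruction that applies to every proper architecture constraint. For $p\ge3$, orthogonality has the best possible codimension of ambiguity on quadratic forms at width $p$. Each further subnetwork adds two to this codimension, until the ambiguity disappears at width $2p-2$. For all xNN functions with $p\ge4$, the corresponding width is $3p-2$.

Two questions remain open here. First, the constraint attaining (2) is obtained by obstruction theory, and an efficient formula for it would be useful. Second, we have not determined the exact width under a sparsity budget, or when a fixed approximation error is allowed.

## Appendix

### A. The Obstruction

Let $V\subset\mathbb R^p$ have dimension $q\ge2$, and let $\mathbb S=\{u+iv:u,v\in V\text{ orthonormal}\}$. Each $z=u+iv\in\mathbb S$ determines the plane spanned by $u$ and $v$. We use a standard statement of Borsuk–Ulam type.

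**Lemma 2.** *Let $s_1,\dots,s_{q-2}:\mathbb S\to\mathbb C$ be continuous, with $s_j(e^{i\theta}z)=e^{in_j\theta}s_j(z)$ for nonzero integers $n_j$. Then they have a common zero.*

*Proof.* The quotient of $\mathbb S$ by the circle is the complex projective quadric $\{z^Tz=0\}$, which has complex dimension $q-2$ and degree two. The functions form a section of $\bigoplus_j\mathcal O(n_j)$. The top Chern number of this bundle is $2\prod_jn_j\ne0$, so the section vanishes somewhere. ∎

For a line $\ell=\mathbb Rw$ with $|w|=1$, put $\zeta=z^Tw$ and
$$\psi_j(z,\ell)=|\zeta|^2(\zeta/|\zeta|)^{2j},\qquad j\in\mathbb Z,$$
with value zero when $\zeta=0$. This function is continuous, and $\psi_j(e^{i\theta}z,\ell)=e^{2ij\theta}\psi_j(z,\ell)$.

**Lemma 3.** *Let $E\mapsto\mu_E$ be a weakly continuous map from the planes in $V$ to finitely supported signed measures on $\mathbb P$. Suppose that $\Phi(\mu_E)$ is positive definite on $E$ for every $E$. Then some $\mu_E$ has at least $q$ positive atoms.*

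*Proof.* Let $c_j(z)=\int\psi_j(z,\cdot)\,d\mu_E$, where $E$ is the plane of $z$. For $u_\theta=\operatorname{Re}(e^{i\theta}z)\in E$,
$$0<2u_\theta^T\Phi(\mu_E)u_\theta=c_0+\operatorname{Re}(e^{2i\theta}c_1).$$
Hence $c_0>0$, and $\rho=c_1/c_0$ satisfies $|\rho|<1$.

By Lemma 2, there is a $z$ at which $c_j=c_0\rho^j$ for $j=2,\dots,q-1$. The same equation holds trivially for $j=0,1$, and $c_{-j}=\bar c_j$. So the Toeplitz matrix $(c_{j-l})_{0\le j,l<q}$ is $c_0$ times the moment matrix of a Poisson density on the circle. It is therefore positive definite.

On the other hand, an atom of weight $\alpha$ contributes to this matrix $\alpha$ times a positive semidefinite matrix of rank at most one. Hence at least $q$ weights are positive. ∎

To apply Lemma 3 to arbitrary ridge functions, define
$$Q(f)=\tfrac12\,\mathbb E\big[f(x)(xx^T-I)\big].$$
Then $Q(f_A)=A$. For a component $g_j=h_j(w_j^Tx)$, we have $Q(g_j)=\alpha_jw_jw_j^T$ for a scalar $\alpha_j$, which vanishes if $g_j$ is linear. Associate with $\xi$ the measure $\mu_\xi=\sum_j\alpha_j\delta_{\ell_j}$. Its number of atoms is at most the width of $\xi$, and $\Phi(\mu_\xi)=Q(\xi(1))$. It is continuous in $\xi$, because $\int\varphi\,d\mu_\xi=\operatorname{tr}Q(\xi(\varphi))$.

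We also use two elementary facts about finitely supported measures.

- **Persistence.** If $\mu_n\to\mu$, then every neighborhood of an atom of $\mu$ eventually contains an atom of $\mu_n$ of the same sign. This follows by integrating a bump function.
- **Inertia.** If $\Phi(\mu)$ is negative definite on a subspace of dimension $t$, then $\mu$ has at least $t$ negative atoms. Otherwise a nonzero vector of that subspace would be orthogonal to all the negative atoms. The same holds with the signs reversed.

### B. Proof of Theorem 1

The upper bounds were proved in Section 3, and the lower bounds for $r=1$ are trivial. Take a continuous rule on $\mathcal Q_r$ or $\mathcal X_r$ with $r\ge2$. Let $\mu(A)$ be the measure associated with its explanation of $f_A$.

*Quadratic functions.* By Lemma 3 with $V=\mathbb R^p$, there is a plane $E$ such that $\mu(P_E)$ has at least $p$ positive atoms. This settles $r=2$. By persistence, $\mu(A)$ has at least $p$ positive atoms for all $A\in\mathcal Q_r$ near $P_E$.

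If $r=3$, take $A=P_E-\epsilon vv^T$ with a unit vector $v\perp E$ and small $\epsilon>0$. Inertia supplies a negative atom, for a total of $p+1$.

If $r\ge4$, apply Lemma 3 in $V=E^\perp$ to the family $E'\mapsto-\mu(P_E-\epsilon P_{E'})$. For some $E'$, the measure $\mu(P_E-\epsilon P_{E'})$ has at least $p-2$ negative atoms. For small $\epsilon$, the total is at least $2p-2$.

*General ridge functions.* Suppose that $\mu(A)$ has at least $n$ atoms. Suppose also that $A=\sum_{j\le r}\alpha_jw_jw_j^T$, where the $w_j$ are orthonormal, some $\alpha_j$ may vanish, and no line $\mathbb Rw_j$ is an atom of $\mu(A)$. We claim that the rule has width at least $n+r$. Consider
$$f_t=f_A+t\sum_{j\le r}\sin(w_j^Tx)\in\mathcal X_r .$$
For small $t>0$, persistence gives $n$ nonlinear components of its explanation on lines other than the $\mathbb Rw_j$.

Each $\mathbb Rw_j$ also carries a nonlinear component. Otherwise $\sin(w_j^Tx)$ would equal a polynomial of degree at most two plus ridge functions on finitely many other lines $\mathbb Ru_i$. Choose $v_i\perp u_i$ with $v_i^Tw_j\ne0$. The distributional derivative $\partial_{w_j}^3\prod_i\partial_{v_i}$ annihilates the polynomial and those ridge functions, but not $\sin(w_j^Tx)$. This proves the claim.

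An eigenspace of dimension at least two has an orthonormal basis avoiding any given finite set of lines. So the claim applies to the following matrices, with $E$, $E'$ and $\epsilon$ as above.

| Case | $A$ | $n$ |
|---|---|---|
| $r=2$, or $r=3<p$ | $P_E$ | $p$ |
| $r=p=3$ | $I$ | $p$ |
| $4\le r<p$ | $P_E-\epsilon P_{E'}$ | $2p-2$ |
| $r=p\ge4$ | $P_E-\epsilon P_{E^\perp}$ | $2p-2$ |

The second row uses inertia, and the fourth uses persistence and inertia. Whenever some $w_j$ must be taken from the kernel of $A$, that kernel has dimension at least two. The values $n+r$ are the required bounds. ∎

### C. Proof of Theorem 2

Put $m=k-p$, so that $0\le m\le p-3$.

#### C.1 The lower bound

Fix a subspace $V$ of dimension $m+3$. Its planes form a compact manifold $\mathbb G$ of dimension $2m+2$. Let $A_E=2P_E-I$, and let $H$ be symmetric with operator norm less than one. Then $H+A_E$ is positive definite on $E$ and negative definite on its orthogonal complement in $\mathbb R^p$.

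Suppose that $H+A_E\notin N(\mathcal C)$ for every $E\in\mathbb G$. Then the explanations of these matrices are continuous in $E$. By Lemma 3 and inertia, one of them has width at least $(m+3)+(p-2)=k+1$, a contradiction.

Hence the image of the Lipschitz map $(A,E)\mapsto A-A_E$ on $N(\mathcal C)\times\mathbb G$ contains an open ball. It follows that
$$p(p+1)/2\le\dim\big(N(\mathcal C)\times\mathbb G\big)\le\dim N(\mathcal C)+2m+2,$$
which is (2).

#### C.2 Spaces of frames

A linear map $T$ acts on finitely supported nonnegative measures by $T\sum_j[v_j]=\sum_j[Tv_j]$. This action is jointly continuous, does not increase the number of atoms, and satisfies $\Phi(T\pi)=T\Phi(\pi)T^T$.

Let $V_+$ and $V_-$ be Euclidean spaces of total dimension $d$. Let $Y_n$ be the space of pairs $\pi=(\pi_+,\pi_-)$ of nonnegative measures on the lines of $V_+$ and $V_-$, with $\Phi(\pi_\pm)=I_{V_\pm}$ and at most $n$ atoms in total. These are pairs of Parseval frames, up to order, signs and merging of parallel vectors.

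Given subspaces $K_\pm\subset V_\pm$ of common dimension $s\in\{1,2\}$, we also define
$$Y_k^*=Y_k\cup\{\pi\in Y_{k+1}:\text{ each }\pi_\pm\text{ has at least }s\text{ atoms in }K_\pm\}.$$
This larger space will be needed at matrices with a kernel of dimension one or two.

**Lemma 4.** *Let $\nu=k-d$.*

*(a) If $\nu\ge0$, then $Y_k$ is $2\nu$-connected.*

*(b) If $\nu\ge-1$, every continuous map $S^{2\nu+1}\to Y_k$ extends to a map from the ball into $Y_k^*$. For $\nu=-1$, this means that $Y_k^*$ is nonempty.*

*Proof.* Choose orthonormal coordinates on $V_\pm$. For (b), let the first $s$ axes span $K_\pm$. Let $\tilde Y_n$ be the space of pairs of matrices with orthonormal rows, with columns in $V_+$ and $V_-$ respectively, and with $n$ columns in total. Summing $[v]$ over the columns maps $\tilde Y_n$ onto $Y_n$.

Moments of degree $4n$ separate measures with at most $n$ atoms. They identify $(Y_n,Y_{n-1})$ with a compact semialgebraic pair, which is therefore triangulable.

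Put $C_n=Y_n\setminus Y_{n-1}$. Its preimage $\tilde C_n$ consists of the pairs in which each matrix has nonzero, pairwise nonparallel columns. The map $\gamma:\tilde C_n\to C_n$ is a finite covering. Passing to row spaces gives a principal bundle $\tilde C_n\to G_n$ with group $O(V_+)\times O(V_-)$. Below, $H_c^*$ denotes cohomology with compact supports, and $\mathcal L$ is an arbitrary local coefficient system.

*Step 1: vanishing.* We claim that
$$H_c^i(G_n;\mathcal L)=H_c^i(\tilde C_n;\mathcal L)=H_c^i(C_n;\mathcal L)=0\qquad\text{for }i<2(n-d).\tag{6}$$
Represent points of $G_n$ by pairs of reduced row echelon matrices, and stratify by the pivot positions. In a stratum, choose the $n-d$ nonpivot columns from left to right. A column preceded by $t$ pivots in its matrix ranges over $\mathbb R^t\setminus\{0\}$ with the lines through the earlier columns removed.

This set is empty if $t\le1$. Otherwise it is the product of $\mathbb R$ with a sphere $S^{t-1}$ from which a nonempty finite set has been removed. The second factor has no compact component, so $H_c^0$ and $H_c^1$ of the product vanish for all local coefficients.

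The removed lines stay distinct, so forgetting the last chosen column is a fiber bundle (Fadell and Neuwirth, 1962). Applying the Leray spectral sequence $n-d$ times gives the vanishing on each stratum. The exact sequences for closed unions of strata give it on $G_n$. One more application of the spectral sequence gives it on $\tilde C_n$.

On $C_n$, use the exact sequence $0\to\mathcal L\to\gamma_*\gamma^*\mathcal L\to\mathcal L'\to0$. It shows that the kernel of $\gamma^*$ in degree $i$ is a quotient of $H_c^{i-1}(C_n;\mathcal L')$. Induction on $i$ proves (6), and also shows that
$$\gamma^*\text{ is injective in degree }2(n-d).\tag{7}$$

*Step 2: fundamental groups.* Let $(B,B')$ be a pair of CW type with $B'$ nonempty and connected. Suppose that $H^0(B,B';\mathcal L)=H^1(B,B';\mathcal L)=0$ for all $\mathcal L$. Then $B$ is connected and $\pi_1(B')\to\pi_1(B)$ is onto. For the second assertion, take $\mathcal L$ to be the free abelian group on the cosets of the image. The trivial coset is a section over $B'$, so it extends over $B$. It is therefore fixed by all of $\pi_1(B)$.

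The space $Y_d$ consists of pairs of unordered orthonormal bases up to signs. It is the quotient of $SO(V_+)\times SO(V_-)$ by the signed permutations of determinant one in each factor. It is connected, and its fundamental group is generated by quarter turns in coordinate planes. Indeed, quarter turns generate these finite groups, and four equal quarter turns generate the fundamental group of the corresponding rotation group.

Since $H^i(Y_n,Y_{n-1};\mathcal L)=H_c^i(C_n;\mathcal L)$, it follows from (6) that every $Y_n$ with $n\ge d$ is connected, and that the same loops generate $\pi_1(Y_n)$.

A quarter turn in the plane of $e_1,e_2$ is the loop
$$\lambda_\theta=[(\cos\theta,\sin\theta)]+[(-\sin\theta,\cos\theta)],\qquad0\le\theta\le\pi/2,$$
with the other atoms fixed. It contracts in $Y_{d+1}$ through
$$[te_1]+\operatorname{diag}\big(\sqrt{1-t^2},\,1\big)\lambda_\theta,\qquad0\le t\le1,\tag{8}$$
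which equals $[e_1]+[e_2]$ at $t=1$. Hence $Y_n$ is simply connected for $n>d$.

*Step 3: proof of (a).* From now on, unspecified coefficients lie in an arbitrary field. By (6), the restriction $H^i(Y_{n+1})\to H^i(Y_n)$ is onto for $n\ge k$ and $i\le2\nu$. The inclusion $Y_k\subset Y_{k+d}$ is null-homotopic, by linear interpolation to the coordinate frames. So the reduced cohomology of $Y_k$ vanishes through degree $2\nu$ over every field. Step 2 and the Hurewicz theorem give (a).

*Step 4: proof of (b).* For $\nu=-1$, the pair of coordinate frames belongs to $Y_k^*$.

For $\nu=0$, a path of rotations moves any generating loop of $Y_d$ to a quarter turn in the first two coordinates of $V_+$ or $V_-$. There the contraction (8) stays in $Y_k^*$. So $\pi_1(Y_k)\to\pi_1(Y_k^*)$ is trivial.

Now let $\nu\ge1$. Let $D\subset\tilde Y_{k+1}$ consist of the pairs whose first $s$ columns lie in $K_+$ and $K_-$, respectively. Put $D^\circ=D\cap\tilde C_{k+1}$. Form $X$ by attaching $D$ to $Y_k$ along the natural map $D\setminus D^\circ\to Y_k$. There is a map $X\to Y_k^*\subset Y_{k+1}$ that is the identity on $Y_k$. It suffices to show that $X$ is $(2\nu+1)$-connected.

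Because $s\le2$, the first $s$ columns of each matrix in $\tilde C_{k+1}$ are linearly independent. So $D^\circ\to G_{k+1}$ is a principal subbundle whose group is the stabilizer of $(K_+,K_-)$. By (6) and the spectral sequence,
$$H^i(X,Y_k;\mathcal L)=H_c^i(D^\circ;\mathcal L)=0\qquad\text{for }i<2\nu+2.\tag{9}$$
By Step 2 and (a), $X$ is simply connected and its reduced cohomology vanishes through degree $2\nu$.

The stabilizer meets every component of $O(V_+)\times O(V_-)$. Hence the fibers of the bundle $\tilde C_{k+1}\setminus D^\circ\to G_{k+1}$ have no compact component. The spectral sequence then gains one degree, giving $H_c^{2\nu+2}(\tilde C_{k+1}\setminus D^\circ)=0$. Together with (7), this shows that the second map in
$$H^{2\nu+1}(Y_k)\longrightarrow H^{2\nu+2}(Y_{k+1},Y_k)\longrightarrow H^{2\nu+2}(X,Y_k)$$
is injective. The first is injective because $H^{2\nu+1}(Y_{k+1})=0$ by (a). Their composite is the connecting map of $(X,Y_k)$. With (9), its injectivity gives $H^{2\nu+1}(X)=0$ over every field. The Hurewicz theorem completes the proof. ∎

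#### C.3 Frames across changes of rank

Let $S_s$ be the manifold of symmetric matrices with kernel of dimension $s$. It has codimension $c_s=s(s+1)/2$, and $\Sigma_s=\bigcup_{t\ge s}S_t$ is closed.

For $A\in S_s$, let $V_+(A)$ and $V_-(A)$ be the spans of the eigenvectors with eigenvalues $\ge0$ and $\le0$, respectively. Both contain the kernel, so their total dimension is $p+s$. Let $Y(A)$ be the corresponding space $Y_k$. If $s\in\{1,2\}$, let $Y^*(A)$ be $Y_k^*$ with $K_\pm=\ker A$. Otherwise put $Y^*(A)=Y(A)$. These spaces form a fiber bundle pair over each component of $S_s$. In Lemma 4 we have $\nu=m-s$.

Let $O_s$ be the open set on which the $s$ eigenvalues of least modulus are strictly smaller in modulus than the others, with $O_0=S_0$. Setting those $s$ eigenvalues to zero defines a continuous retraction $\tau_s:O_s\to S_s$. We have $V_\pm(A)\subset V_\pm(\tau_sA)$. Write
$$R_A\pi=\big(P_{V_+(A)}\pi_+,\ P_{V_-(A)}\pi_-\big).$$
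Then
$$R_A\,Y^*(\tau_sA)\subset Y(A)\qquad\text{for }A\in O_s\setminus S_s.\tag{10}$$
Projection preserves the frame condition, so only pairs with $k+1$ atoms need checking. For these, $s\le2$. One of the $s$ small eigenvalues of $A$ is nonzero, say positive. Projection onto $V_-(A)$ then maps $\ker\tau_sA$ into a space of dimension at most $s-1\le1$. The atoms of $\pi_-$ in that kernel, of which there are at least $s$, become at most $s-1$ atoms. This proves (10).

A *frame field* on an open set $U$ is an assignment $\pi(A)\in Y^*(A)$ that is continuous on each $U\cap S_s$ and satisfies
$$\pi(A)=R_A\,\pi(\tau_sA)\quad\text{near every point of }U\cap S_s,\text{ for every }s.\tag{11}$$

**Lemma 5.** *There is a frame field on the complement of a closed set $Z$ that is a countable union of submanifolds of codimension at least $2m+2$.*

*Proof.* We use descending induction on $s$. At stage $s$ we construct

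- a closed set $Z\subset\Sigma_s$ of the stated kind,
- an open set $U\supset\Sigma_s\setminus Z$ disjoint from $Z$, and
- a frame field on $U$ with $\pi(A)\in Y(A)$ for $A\notin\Sigma_s$.

Stage $0$ is the lemma. If $s=p+1$ or $c_s\ge2m+2$, take $Z=\Sigma_s$ and $U=\emptyset$.

Suppose that $c_s\le2m+1$ and that $(Z,U,\pi)$ is given at stage $s+1$. Choose an open set $U'\supset\Sigma_{s+1}\setminus Z$, disjoint from $Z$, such that $F=\overline{U'}\setminus Z$ is contained in $U$. Take a smooth triangulation of $S_s$ so fine that every closed simplex meeting $F$ lies in $U$. The union $L$ of these simplices is a neighborhood of $F\cap S_s$ in $S_s$, and $\pi$ is a section of the bundle $Y$ over $L$.

*Extension within $S_s$.* We extend this section simplex by simplex, trivializing the bundle pair over each simplex. There are two cases.

- If $s=0$ or $s\ge3$, then $2s\le c_s\le2m+1$, so $\nu\ge0$. Lemma 4(a) extends the section over all simplices of dimension at most $j=2\nu+1$.
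- If $s\in\{1,2\}$, then $c_s=2s-1$, so $\nu\ge-1$. Lemma 4(a) extends the section in $Y$ through dimension $2\nu+1$, with nothing to do if $\nu=-1$. Lemma 4(b) then extends it in $Y^*$ through dimension $j=2\nu+2$.

In both cases, $c_s+j+1\ge2m+2$.

Let $L'$ be the union of $L$ and the $j$-skeleton. Let $Z'$ be the union of the simplices of the barycentric subdivision that have no vertex in $L'$. Then $Z'$ is closed in $S_s$ and has codimension at least $j+1$ there. Its complement strongly deformation retracts onto $L'$. By homotopy lifting, the section extends to a section $\sigma$ of $Y^*$ over $S_s\setminus Z'$.

The set $Z\cup Z'$ has the required codimension. It is closed, because a limit point of $Z'$ in $\Sigma_{s+1}$ lies outside $U'$ and hence in $Z$.

*Extension to a neighborhood.* On the open set $O'=\tau_s^{-1}(S_s\setminus Z')$, define $\pi'(A)=R_A\sigma(\tau_sA)$. By (10), $\pi'(A)\in Y(A)$ off $S_s$. The projections $P_{V_\pm(A)}$ are continuous on each $S_t$, and so is $\pi'$. Near a point of $O'\cap S_t$, we have $\tau_s\tau_tA=\tau_sA$ and $V_\pm(A)\subset V_\pm(\tau_tA)$. Thus $\pi'$ satisfies (11) and is a frame field.

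Since $\sigma=\pi$ on $L$, condition (11) shows that $\pi'=\pi$ near every point of $F\cap S_s$. So the closure $B$ of $\{A\in U'\cap O':\pi'(A)\ne\pi(A)\}$ misses $S_s$. The fields $\pi$ on $U'$ and $\pi'$ on $O'\setminus B$ agree on the overlap. Their union, together with $Z\cup Z'$, completes stage $s$. ∎

#### C.4 The optimal constraint

Take the frame field of Lemma 5. For $A\notin Z$, define
$$\mu(A)=A_+^{1/2}\pi_+(A)-A_-^{1/2}\pi_-(A).$$
Then $\Phi(\mu(A))=A$, and the total variation of $\mu(A)$ is $\operatorname{tr}A_++\operatorname{tr}A_-$, the nuclear norm. The measure has at most $k$ atoms, because a pair with $k+1$ atoms has atoms in $\ker A$, which are annihilated. Near a point of $S_s\setminus Z$, condition (11) gives
$$\mu(A)=A_+^{1/2}\pi_+(\tau_sA)-A_-^{1/2}\pi_-(\tau_sA).$$
So $\mu$ is continuous off $Z$.

Let $\mathcal C$ consist of all weak limits of sequences $\mu(A_n)$ with $A_n\notin Z$ convergent. Measures with at most $k$ atoms and a given bound on total variation form a compact metrizable space. Hence $\mathcal C$ has width at most $k$. It explains every $A$, since $Z$ has empty interior.

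Total variation is lower semicontinuous, and it is always at least the nuclear norm of the matrix explained. So the two are equal throughout $\mathcal C$. The same compactness and a diagonal argument then show that $\mathcal C$ is proper. Finally, continuity off $Z$ gives $N(\mathcal C)\subset Z$. Therefore equality holds in (2). ∎

### D. Proof of Proposition 3

Take $V=\mathbb R^p$ and $c_j(z)=\mathbb E\,\psi_j(z,\mathbb R\hat w)$, where the data follow (5) for the plane $E$ of $z$. The law of the sample is continuous in $E$ in total variation, so $c_j$ is continuous. By Lemma 2, there is a $z$ with $c_1=\dots=c_{p-2}=0$.

Write $z^T\hat w=\varrho e^{i\theta}$ and $z^T\hat w'=\varrho'e^{i\theta'}$, and let
$$F_M(t)=\Big|\sum_{j=0}^{M-1}e^{2ijt}\Big|^2=\frac{\sin^2Mt}{\sin^2t}.$$
For $M\le p-1$, independence gives
$$\mathbb E\big[\varrho^2\varrho'^2F_M(\theta-\theta')\big]=\sum_{|j|<M}(M-|j|)\,|c_j|^2=Mc_0^2\le M.$$
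On the event in the proposition, $\varrho^2\varrho'^2\ge1/4$ and $F_M(\theta-\theta')\ge4M^2/\pi^2$. By Markov's inequality, its probability is at most $\pi^2/M$. ∎
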